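# WEIGHT DECAY LEAVES FINITELY MANY STATIONARY POINTS IN RECURRENT NETWORKS, FOR EVERY TRAINING SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong convergence theorems for backpropagation with weight decay commonly assume that the stationary set of the error function is finite, or nearly so. This paper proves the assumption for sigmoidal networks with arbitrary weight sharing and feedback, including Elman, LSTM, GRU and equilibrium networks. The result holds for every training set, every network size and every positive penalty coefficient. For GELU networks finiteness can fail, and we show that the identity $g(t)-g(-t)=t$ is the only cause. It follows that cyclic and almost cyclic learning of sigmoidal recurrent networks converge to a single point for all sufficiently small learning rates that tend to zero and have a divergent sum. The proof shows that the backpropagated errors obey conservation laws along any curve of stationary points. Under a strictly convex penalty, these laws force the curve to be constant.

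*Keywords:* Weight decay, Recurrent networks, Stationary points, Almost cyclic learning, Functional transcendence

## 1. Introduction

Backpropagation is usually run incrementally. In cyclic learning the samples are presented in the same order in every cycle. In almost cyclic learning, now often called random reshuffling, the order is redrawn for each cycle [2]. Adding the weight decay term $\lambda\|\mathbf w\|^2$ [3] gives the algorithms CBP-P and ACBP-P of Wang, Wu and Zurada [1]. One asks whether the weights stay bounded, whether the gradient tends to zero (weak convergence), and whether the weights tend to a point (strong convergence).

The classical answers to the last question rest on a hypothesis about the set $\Omega_0$ of stationary points. In [4, 5] this set is assumed finite. In [1] none of its coordinate projections may contain an interval. Behind both hypotheses lies a basic question: does weight decay turn training into a problem with isolated solutions? Without a penalty, the minimizers of an overparameterized network typically form manifolds [6]. For linear networks such continua survive weight decay [7].

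Later work has gone around this question in two ways. The Kurdyka–Łojasiewicz inequality gives strong convergence without isolated solutions, but under summability conditions. For learning rates $m^{-\gamma}$ these require $\gamma>1/2$ [9, 10]. Alternatively, each weight can be given its own generic penalty coefficient, which makes the stationary points nondegenerate [7, 8] but changes the problem. For ordinary weight decay, Bottman, Cooper and Lerario [7] state nondegeneracy as a conjecture for nonlinear feedforward networks. The number of distinct first-layer neurons at a stationary point is bounded in [11].

The work closest in method concerns Gaussian mixtures. Their densities have finitely many critical points, by an argument based on Ax's transcendence theorem [12]. Okuno [13] credits this argument to Wang (2026) and extends it. In the version of Améndola and Rodriguez [14], one checks that the critical equations have finitely many solutions once the exponentials in them are held fixed. Ax's theorem then excludes a curve of critical points.

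That scheme applies directly to a feedforward tanh network, where fixed activations determine the stationary weights one layer at a time. It breaks down under feedback. The backpropagated errors then depend on the very weights to be determined, and the equations with fixed activations can have infinitely many solutions (Example 1). This paper overcomes that obstacle. Its contributions are the following.

1) *A sigmoidal network with weight decay has finitely many stationary points, for every training set and every $\lambda>0$.*

The structural requirement is that each net input be affine in the weights when the activations are held fixed. Weights may be shared across layers and time steps. Gates, skip connections, attention over hidden states and implicit layers are allowed. No genericity is assumed, and the bound on the number of points does not depend on the values of the data or of $\lambda$.

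2) *In a GELU network, the only source of infinitely many stationary points is a pair of exactly opposite net inputs.*

It is well known that such a pair imitates a linear unit. We prove that the values carried by these pairs determine the stationary point up to finitely many choices.

3) *Along a curve of stationary points, the backpropagated errors obey linear conservation laws.*

This step replaces the solution of the equations. It uses the differential forms from Ax's proof. For the Gaussian distribution function we prove an analogous independence lemma, in the spirit of the differential approach of [15].

4) *Strong convergence of CBP-P and ACBP-P for sigmoidal networks needs no hypothesis on $\Omega_0$ and no summability of any power of the learning rates.*

Given 1), this follows by the limit set argument of stochastic approximation [17].

Section 2 describes the networks and the algorithms. Section 3 states the results, and Section 4 gives examples that show their scope and limits. Section 5 concludes. All proofs are in the Appendix.

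## 2. Algorithm Description

Let $\mathbf w\in\mathbb R^P$ collect all weights and biases, and let there be $J$ training samples, each of which may be a finite sequence. A *node* is one evaluation of an activation function, for one neuron, one sample and one time step. Node $k$, $1\le k\le N$, has net input $z_k$ and value $h_k=g_k(z_k)$. We write $\mathbf h=G(\mathbf z)$. Each $g_k$ is one of

$$e^t,\qquad \Phi(t)=\frac1{\sqrt{2\pi}}\int_{-\infty}^t e^{-s^2/2}\,ds,\qquad \operatorname{GELU}(t)=t\,\Phi(t).$$

The logistic function, tanh and softmax are rational functions of exponentials, so they are represented by exponential nodes. The function erf is represented by $\Phi$.

A function of $(\mathbf h,\mathbf w)$ is *admissible* if it is given by a finite formula in the variables and real constants, using $+,-,\times,\div$ and square roots. All denominators must be nonzero, and all radicands positive, on $G(\mathbb R^N)\times\mathbb R^P$. Partial derivatives of admissible functions are admissible.

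The network is described by a state equation, and its error is a loss plus the penalty:

$$\mathbf z=Z(\mathbf h,\mathbf w),\qquad \mathbf h=G(\mathbf z), \tag{1}$$

$$Q(\mathbf h,\mathbf w)=L(\mathbf h,\mathbf w)+\lambda\|\mathbf w\|^2. \tag{2}$$

We use the Lagrangian form of backpropagation [16]. A pair $(\mathbf w,\mathbf z)$ satisfying (1) is a *stationary state* if there is $\boldsymbol\delta\in\mathbb R^N$ such that

$$\delta_k=g_k'(z_k)\beta_k\quad(1\le k\le N),\qquad\text{where }\boldsymbol\beta=Q_{\mathbf h}+Z_{\mathbf h}^T\boldsymbol\delta, \tag{3}$$

$$Q_{\mathbf w}+Z_{\mathbf w}^T\boldsymbol\delta=0. \tag{4}$$

The network is *acyclic* if each $Z_k$ depends only on $\mathbf w$ and $h_1,\dots,h_{k-1}$. A recurrent network unfolded in time is acyclic. In this case (1) determines $\mathbf z$ as an analytic function of $\mathbf w$, and the error function is $E(\mathbf w)=Q(\mathbf h(\mathbf w),\mathbf w)$. Equation (3) is then the backward pass and has a unique solution. The left side of (4) is the gradient $E_{\mathbf w}$. Thus the stationary states correspond exactly to the points of

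$$\Omega_0=\{\mathbf w:E_{\mathbf w}(\mathbf w)=0\}.$$

For an equilibrium network, (1) is a fixed point equation. The same correspondence holds locally at each solution where $I-Z_{\mathbf h}G'(\mathbf z)$ is invertible.

### 2.1. Cyclic Learning with Penalty (CBP-P)

For the learning algorithms we take an acyclic network with $E=\sum_{j=0}^{J-1}E_j$. Here $E_j$ is the nonnegative analytic loss of sample $j$ plus $(\lambda/J)\|\mathbf w\|^2$. With learning rate $\eta_m$ in cycle $m$, CBP-P sets

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad 0\le j<J. \tag{5}$$

This is the update of [1], up to a rescaling of $\lambda$.

### 2.2. Almost Cyclic Learning with Penalty (ACBP-P)

ACBP-P uses a permutation $\pi_m$ of $\{0,\dots,J-1\}$ in cycle $m$:

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j}). \tag{6}$$

The results hold for every sequence of permutations, however it is chosen.

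## 3. Summary of Main Results

We use three assumptions.

(A1) $Z(\mathbf h,\mathbf w)=A(\mathbf h)\mathbf w+\mathbf b(\mathbf h)$, where the entries of $A$ and $\mathbf b$ are admissible.

(A2) $\lambda>0$, and $L=L_0(\mathbf h,\mathbf w)+\sum_{\nu\ge1}c_\nu\log L_\nu(\mathbf h)$ is a finite sum with real $c_\nu$. The function $L_0$ is admissible and convex in $\mathbf w$ for each fixed $\mathbf h$. The other $L_\nu$ are admissible and positive.

(A3) $\eta_m>0$, $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

Condition (A2) covers the squared error with linear or sigmoidal outputs, and the cross-entropy. It places no convexity requirement on $E$.

The *format* of the problem consists of $P$, the list $g_1,\dots,g_N$, and the formulas for $Z$ and $Q$ with the values of their constants left unspecified. It is fixed by the architecture, the type of loss, and the number and lengths of the samples. The data and $\lambda$ enter only as constants.

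**Theorem 3.1.** *Assume (A1) and (A2), and let each $g_k$ be $\exp$ or $\Phi$. Then there are finitely many stationary states. Their number is at most a constant $B$ that depends only on the format.*

For an acyclic network, $\Omega_0$ is therefore finite. Every local minimizer of $E$ is strict, and no two distinct minimizers are joined by a path of minimizers, however wide the network is.

For a network with GELU nodes, put

$$\operatorname{Opp}(\mathbf z)=\{a>0:\ \text{both }a\text{ and }-a\text{ are net inputs of GELU nodes}\}.$$

**Theorem 3.2.** *Assume (A1) and (A2), and let each $g_k$ be $\exp$ or GELU. There is a constant $B$, depending only on the format, such that for every set $F$ at most $B$ stationary states satisfy $\operatorname{Opp}(\mathbf z)=F$. In particular, all but at most $B$ stationary states have two GELU nodes with $z_k=-z_l\ne0$.*

**Theorem 3.3.** *Let the network of Section 2.1 satisfy the hypotheses of Theorem 3.1, and assume (A3). Let $\{\mathbf w^m\}$ be generated by (5) or (6). Then either $\|\mathbf w^m\|\to\infty$, or all of the following hold:*

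$$\sup_m\|\mathbf w^m\|<\infty, \tag{7}$$

$$\lim_{m\to\infty}\|E_{\mathbf w}(\mathbf w^m)\|=0, \tag{8}$$

$$\lim_{m\to\infty}\mathbf w^m=\mathbf w^*\quad\text{for some }\mathbf w^*\in\Omega_0. \tag{9}$$

*For each $R>0$ there is $\bar\eta>0$ such that (7)–(9) hold whenever $\|\mathbf w^0\|\le R$ and $\sup_m\eta_m\le\bar\eta$.*

*Under the hypotheses of Theorem 3.2 the same statements hold, with one proviso for (9): at some limit point, $z_k+z_l\neq0$ for all distinct GELU nodes $k,l$.*

## 4. Examples

The examples are exact, so no simulation is needed.

### 4.1. Example 1: Recurrent Networks

An Elman network with a fixed initial state computes $\mathbf a_t=\tanh(W\mathbf a_{t-1}+V\mathbf x_t)$. Take one exponential node for each net input. Then $\mathbf a_t$ is an admissible function of $\mathbf h$, and (A1) holds.

In an LSTM or GRU the gates, cell states and hidden states are admissible functions of $\mathbf h$, and all net inputs are affine in the weights. The tanh of an LSTM cell state uses a node whose row of $A$ is zero. Attention scores $\mathbf a_t^TW\mathbf a_s$ or $\mathbf u\cdot\tanh(W_1\mathbf a_t+W_2\mathbf a_s)$ also satisfy (A1), and the resulting softmax averages of hidden states are admissible. The equilibrium network $\mathbf a=\tanh(W\mathbf a+V\mathbf x)$ satisfies (A1) as well. Theorem 3.1 applies to all of these.

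The obstacle described in the Introduction appears with one Elman neuron and three time steps. Let the loss depend only on $a_3$, and let $\delta_t$ be the backpropagated error at time $t$. Then $\delta_2=(1-a_2^2)W\delta_3$, and the equation $E_W=0$ reads

$$\bigl(2\lambda+\delta_3a_1(1-a_2^2)\bigr)W=-\delta_3a_2.$$

If the activations are held at values with $a_2=0$ and $\delta_3a_1=-2\lambda$, every $W$ solves it. The equation $E_V=0$ then only expresses $V$ in terms of $W$.

### 4.2. Example 2: A Circle of Minimizers for GELU

Write $\operatorname{GELU}(t)=t/2+e(t)$, where $e$ is even. Consider $y=\sum_{i=1}^4u_i\operatorname{GELU}(v_ix)$ with the squared error. Take any set of scalar inputs that is symmetric about $0$ and has $\sum_j(x^j)^2=2$, with targets $O^j=x^j$. Put $\sigma=\frac12\mathbf u\cdot\mathbf v$. The odd and even parts of the residual are orthogonal, so

$$E=(\sigma-1)^2+\frac12\sum_j\Bigl(\sum_iu_ie(v_ix^j)\Bigr)^2+\lambda(\|\mathbf u\|^2+\|\mathbf v\|^2)\ \ge\ (\sigma-1)^2+4\lambda|\sigma|.$$

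For $0<\lambda<1/2$ the right side is least at $\sigma=1-2\lambda$. The error attains this least value on the whole circle

$$\mathbf u=\mathbf v=(a,-a,b,-b),\qquad a^2+b^2=1-2\lambda.$$

Thus the exception in Theorem 3.2 occurs, even at global minimizers and with arbitrarily many samples. The hypothesis on $\Omega_0$ in [1] fails here, although the activation has a Lipschitz derivative. The same computation applies to softplus and SiLU.

### 4.3. Example 3: The Limits of Theorem 3.1

The penalty is needed. For $\lambda=0$, the error $\frac12(1-u\tanh v)^2$ vanishes on a curve.

Condition (A1) is needed. The error $\frac12(1-\tanh(\mathbf u\cdot\mathbf v))^2+\lambda(\|\mathbf u\|^2+\|\mathbf v\|^2)$, with $\mathbf u,\mathbf v\in\mathbb R^2$, is invariant under simultaneous rotation. For $0<\lambda<1/2$ its minimizers are nonzero, so they contain a circle. Two trainable linear maps in a row, such as the query and key maps of a transformer, fall outside the theorem.

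Finally, finiteness cannot be strengthened to nondegeneracy in this generality, even for a well chosen $\lambda$. Take two exponential nodes with $\mathbf z=\mathbf w$ and $L=(1-w_1)h_1-\frac12h_1(h_2-1)^2$. For every $\lambda>0$ the point $(\log2\lambda,0)$ is stationary, and the second row of the Hessian vanishes there.

## 5. Conclusions

For sigmoidal networks satisfying (A1), finiteness of the stationary set is a consequence of weight decay and need not be assumed. It survives arbitrary weight sharing, feedback and symmetry of the data. For GELU networks it can fail only through opposite net inputs.

Two limitations remain. The constant $B$ is not made explicit. Also, boundedness of the iterates is proved only for learning rates below a threshold that depends on the initial weights and the problem. We do not know whether recurrent networks require such a threshold.

## Appendix

We first collect four lemmas. Subsection A proves Theorems 3.1 and 3.2, and Subsection B proves Theorem 3.3.

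**Lemma 1.** (a) *A subset of $\mathbb R^n$ given by a finite Boolean combination of equations and inequalities between analytic functions on $\mathbb R^n$ is a countable union of connected analytic submanifolds* [18].

(b) *The structure $(\mathbb R,+,\cdot,<,\exp,\Phi)$ is o-minimal* [19]. *Hence a countable set definable in it is finite, and the finite members of a definable family have bounded cardinality* [20].

Let $\mathcal O$ be the ring of real analytic functions on an open interval. Let $\mathcal M$ be its field of fractions, and let $D=d/dt$. An element of $\mathcal M$ that is algebraic over $\mathbb R$ is constant.

Let $\mathcal D$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. It is generated by symbols $da$, $a\in\mathcal M$, subject only to $\mathbb R$-linearity and the Leibniz rule. We call its elements *forms*. The dual of $\mathcal D$ is the space of all $\mathbb R$-linear derivations $\partial$ of $\mathcal M$, with $da(\partial)=\partial a$.

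By induction on the formula, $d$ and every derivation obey the chain rule for admissible functions. They need not obey it for $\exp$ or $\Phi$. For $s\in\mathcal O$ the defects are

$$\theta[s]=\frac{d(e^s)}{e^s}-ds,\qquad \varpi[s]=d(\Phi(s))-\Phi'(s)\,ds.$$

Both forms vanish on $D$. The map $s\mapsto\theta[s]$ is additive, hence $\mathbb Q$-linear, and it vanishes on constants. Let $\Theta$ be the $\mathcal M$-span of all the forms $\theta[s]$.

**Lemma 2** (see [21], in particular Proposition 4). (a) *The form $da$ lies in the span of $db_1,\dots,db_n$ if and only if $a$ is algebraic over $\mathbb R(b_1,\dots,b_n)$.*

(b) *Let $\gamma_1,\dots,\gamma_n\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $u_j,v\in\mathcal M$ with $u_j\neq0$. If $\sum_j\gamma_j\,du_j/u_j=dv$, then $v$ and all the $u_j$ are algebraic over $\mathbb R$.*

We use the exterior derivative, $d(a\,db)=da\wedge db$, and the Lie derivative,

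$$\mathcal L(a\,db)=(Da)\,db+a\,d(Db).$$

Call a form $\omega$ *flat* if $\mathcal L\omega=0$. Flat forms that are linearly dependent over $\mathcal M$ are linearly dependent over $\mathbb R$. Indeed, take a shortest relation and normalize one coefficient to $1$. Applying $\mathcal L$ gives a shorter relation, so every coefficient has derivative zero. Direct computation gives $\mathcal L\theta[s]=0$ and $d\theta[s]=0$.

Call $s_1,\dots,s_r\in\mathcal O$ *independent* if no nontrivial rational combination of them is constant. The next lemma and its proof are due to Ax [12].

**Lemma 3.** *If $s_1,\dots,s_r$ are independent, then $\theta[s_1],\dots,\theta[s_r]$ are linearly independent over $\mathcal M$.*

*Proof.* By flatness it suffices to consider a real relation $\sum_ia_i\theta[s_i]=0$. Write $a_i=\sum_jq_{ij}\gamma_j$, with rational $q_{ij}$ and with $\gamma_j$ linearly independent over $\mathbb Q$. Put $\sigma_j=\sum_iq_{ij}s_i$. The relation becomes

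$$\sum_j\gamma_j\frac{d(e^{\sigma_j})}{e^{\sigma_j}}=d\Bigl(\sum_j\gamma_j\sigma_j\Bigr).$$

By Lemma 2(b) each $\sigma_j$ is constant. Hence all $q_{ij}$ vanish. ∎

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n\in\mathcal O$ be nonconstant, with $\zeta_i\not\equiv\pm\zeta_j$ for $i\ne j$. Then $\varpi[\zeta_1],\dots,\varpi[\zeta_n]$ are linearly independent over $\mathcal M$ modulo $\Theta$.*

*Proof.* Take a counterexample with $n$ minimal. Put $p_i=\Phi(\zeta_i)$, $y_i=\Phi'(\zeta_i)$, and

$$\theta_i=\theta[-\zeta_i^2/2]=\frac{dy_i}{y_i}+\zeta_i\,d\zeta_i,\qquad \psi_i=\varpi[\zeta_i]-p_i\theta_i.$$

Since $Dp_i=y_iD\zeta_i$ and $Dy_i=-\zeta_iy_iD\zeta_i$,

$$\mathcal L\varpi[\zeta_i]=(D\zeta_i)\,dy_i-(Dy_i)\,d\zeta_i=(Dp_i)\,\theta_i.$$

So $\psi_i$ is flat. Moreover,

$$d\psi_i=-dy_i\wedge d\zeta_i-dp_i\wedge\theta_i=\theta_i\wedge\psi_i. \tag{10}$$

The $\psi_i$, together with some finite linearly independent set of forms $\theta[s]$, are linearly dependent. By flatness,

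$$\sum_{i=1}^na_i\psi_i=\vartheta, \tag{11}$$

where the $a_i$ are real and not all zero, and $\vartheta$ is a real combination of forms $\theta[s]$. By minimality, every $a_i$ is nonzero, and $\psi_2,\dots,\psi_n$ are linearly independent modulo $\Theta$.

Apply $d$ to (11), use (10), and subtract the product of $\theta_1$ with (11). This gives

$$\sum_{i\ge2}a_i(\theta_i-\theta_1)\wedge\psi_i+\theta_1\wedge\vartheta=0.$$

By the independence modulo $\Theta$, we get $\theta_i=\theta_1$ for all $i$, and $\theta_1\wedge\vartheta=0$. Lemma 3 shows that $\theta_1\neq0$. Hence $\vartheta=b\,\theta_1$, and $b$ is real because both forms are flat.

Write $x=\zeta_1$. Since $\theta_i=\theta_1$, Lemma 3 gives $\zeta_i^2=x^2+\kappa_i$ with real $\kappa_i$. Here $\kappa_1=0$, and $\kappa_i\neq0$ for $i\ge2$. Thus $y_i=e^{-\kappa_i/2}y_1$. Put $U=(b+\sum_ia_ip_i)/y_1$. Dividing (11) by $y_1$ gives

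$$dU-xU\,dx=\sum_ia_ie^{-\kappa_i/2}\,d\zeta_i. \tag{12}$$

Each $d\zeta_i$ is a multiple of $dx$, so $U$ is algebraic over $\mathbb R(x)$ by Lemma 2(a).

The field $\mathbb R(x,\zeta_2,\dots,\zeta_n,U)$ is therefore a finite extension of $\mathbb R(x)$. The derivation $d/dx$ extends uniquely to it and commutes with the trace. For $i\ge2$ the polynomial $x^2+\kappa_i$ is not a square in $\mathbb R(x)$, so $\zeta_i$ has trace zero. Let $U_0\in\mathbb R(x)$ be the trace of $U$ divided by the degree of the extension. By (12),

$$U_0'-xU_0=a_1\ne0.$$

Liouville's classical argument shows that this is impossible. A complex pole of $U_0$ would give a pole on the left. A nonzero polynomial $U_0$ would give a left side of positive degree. Finally, $U_0=0$ is not a solution. ∎

### A. Analysis of the Stationary Set

Assume (A1) and (A2). Fix an analytic curve $t\mapsto(\mathbf w,\mathbf z,\boldsymbol\delta)$ of solutions of (1), (3) and (4). Suppose that one of two cases holds.

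*Case I.* Each $g_k$ is $\exp$ or $\Phi$.

*Case II.* Each $g_k$ is $\exp$ or GELU, and no two GELU nodes have nonconstant net inputs with $z_k\equiv-z_l$.

Let $\mathcal E$ be the set of exponential nodes. Among their net inputs choose a maximal independent family $s_1,\dots,s_r$. Then

$$z_k=\text{const}+\sum_{i=1}^rq_{ki}s_i,\qquad q_{ki}\in\mathbb Q,\quad k\in\mathcal E. \tag{13}$$

Sort the other nodes with nonconstant net input into classes $C_1,\dots,C_n$, according to the function $z_k^2$. Let $\zeta_i$ be the net input of one node of $C_i$. Then

$$z_k=\epsilon_k\zeta_i,\qquad \epsilon_k=\pm1,\quad k\in C_i. \tag{14}$$

In Case II every $\epsilon_k$ equals $1$. The values $r=0$ and $n=0$ are allowed.

**Lemma 5** (conservation laws). *Along the curve,*

$$\sum_{k\in C_i}\epsilon_k\delta_k=0\quad(1\le i\le n),\qquad \sum_{k\in\mathcal E}q_{ki}\delta_k=\text{const}\quad(1\le i\le r). \tag{15}$$

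*Consequently, every $\mathbb R$-linear derivation $\partial$ of $\mathcal M$ satisfies*

$$\partial\boldsymbol\delta\cdot\partial\mathbf z=0. \tag{16}$$

*Proof.* Put $\omega_k=dh_k-g_k'(z_k)\,dz_k$, so that $\omega_k(D)=0$. Since $Z$ is admissible, $d\mathbf z=A\,d\mathbf w+Z_{\mathbf h}\,d\mathbf h$. By (3) and (4),

$$Q_{\mathbf w}\cdot d\mathbf w+Q_{\mathbf h}\cdot d\mathbf h=\boldsymbol\beta\cdot d\mathbf h-\boldsymbol\delta\cdot d\mathbf z=\sum_k\beta_k\omega_k. \tag{17}$$

Evaluating (17) on $D$ shows that $Q$ is constant along the curve.

Write $Q=Q_0+\sum_\nu c_\nu\ell_\nu$, where $Q_0=L_0+\lambda\|\mathbf w\|^2$ and $\ell_\nu=\log L_\nu\in\mathcal O$. Constancy of $Q$ gives $dQ_0=-\sum_\nu c_\nu\,d\ell_\nu$. The left side of (17) equals $dQ_0+\sum_\nu c_\nu\,dL_\nu/L_\nu$. It is therefore equal to $\sum_\nu c_\nu\theta[\ell_\nu]$.

Now consider the right side of (17). If $z_k$ is constant, then $\omega_k=0$. If $k\in\mathcal E$, then $\beta_k\omega_k=\delta_k\theta[z_k]$. If $k\in C_i$, then

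$$\omega_k=\epsilon_k\rho_i\,\varpi[\zeta_i], \tag{18}$$

with $\rho_i=1$ in Case I and $\rho_i=\zeta_i$ in Case II. This follows from $\Phi(-t)=1-\Phi(t)$ in Case I, and from the Leibniz rule in Case II. Thus (17) becomes

$$\sum_{i=1}^n\rho_i\Bigl(\sum_{k\in C_i}\epsilon_k\beta_k\Bigr)\varpi[\zeta_i]+\sum_{i=1}^r\Bigl(\sum_{k\in\mathcal E}q_{ki}\delta_k\Bigr)\theta[s_i]=\sum_\nu c_\nu\theta[\ell_\nu]. \tag{19}$$

Lemma 4 gives $\sum_{k\in C_i}\epsilon_k\beta_k=0$. The factor $g_k'(z_k)$ is the same for all $k\in C_i$: in Case I because $\Phi'$ is even, and in Case II because the net inputs coincide. This proves the first part of (15).

Extend $s_1,\dots,s_r$ to an independent family that also spans the $\ell_\nu$ over $\mathbb Q$ modulo constants. The right side of (19) is a combination of the corresponding forms $\theta[s_i]$ with real constant coefficients. By Lemma 3 we may compare coefficients, which proves the second part of (15).

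Finally, (13) and (14) give

$$\partial\boldsymbol\delta\cdot\partial\mathbf z=\sum_{i=1}^n\partial\zeta_i\;\partial\Bigl(\sum_{k\in C_i}\epsilon_k\delta_k\Bigr)+\sum_{i=1}^r\partial s_i\;\partial\Bigl(\sum_{k\in\mathcal E}q_{ki}\delta_k\Bigr).$$

Every term vanishes by (15). ∎

**Lemma 6.** *The functions $\mathbf w$ and $\mathbf z$ are constant along the curve.*

*Proof.* We first show that, for every $\mathbb R$-linear derivation $\partial$,

$$\partial\mathbf h=0\quad\Longrightarrow\quad\partial\mathbf w=0\ \text{ and }\ \partial\mathbf z=0. \tag{20}$$

Suppose $\partial\mathbf h=0$. By (A1), $\partial A=0$ and $\partial\mathbf z=A\,\partial\mathbf w$. The entries of $Q_{\mathbf w}$ are admissible, so applying $\partial$ to (4) gives

$$Q_{\mathbf{ww}}\,\partial\mathbf w+A^T\partial\boldsymbol\delta=0.$$

Take the scalar product with $\partial\mathbf w$ and use (16):

$$(\partial\mathbf w)^TQ_{\mathbf{ww}}\,\partial\mathbf w=-\partial\mathbf z\cdot\partial\boldsymbol\delta=0.$$

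The entries of $\partial\mathbf w$ lie in $\mathcal M$, so they take real values outside a discrete set. By (A2), $Q_{\mathbf{ww}}\succeq2\lambda I$ at every $t$. Hence $\partial\mathbf w=0$, and then $\partial\mathbf z=0$. This proves (20).

Let $\mathcal V\subset\mathcal D$ be the span of $dh_1,\dots,dh_N$. For $k\in\mathcal E$, (13) gives $dh_k/h_k=\sum_iq_{ki}\,d(e^{s_i})/e^{s_i}$. Within each class $C_i$ the forms $dh_k$ agree up to sign. All remaining $dh_k$ vanish. Therefore

$$\dim\mathcal V\le r+n.$$

By (20), every linear functional on $\mathcal D$ that vanishes on $\mathcal V$ also vanishes on each $dz_k$. So $dz_k\in\mathcal V$, and hence $\omega_k\in\mathcal V$, for all $k$. Each $s_i$ is the net input of an exponential node $k$, for which $\omega_k=h_k\theta[s_i]$. Together with (18), this shows that $\mathcal V$ contains

$$\theta[s_1],\dots,\theta[s_r],\ \varpi[\zeta_1],\dots,\varpi[\zeta_n].$$

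These $r+n$ forms are linearly independent by Lemmas 3 and 4, so they span $\mathcal V$. They all vanish on $D$. Hence $D\mathbf h=0$, and (20) with $\partial=D$ gives $D\mathbf w=0$ and $D\mathbf z=0$. ∎

**Proof of Theorems 3.1 and 3.2.** Let $\mathcal S\subset\mathbb R^{P+2N}$ be the set of triples $(\mathbf w,\mathbf z,\boldsymbol\delta)$ satisfying (1), (3) and (4). For Theorem 3.2, add the condition $\operatorname{Opp}(\mathbf z)=F$. We may assume that $F$ has at most $N$ elements, since otherwise $\mathcal S$ is empty.

In the setting of Theorem 3.1, every analytic curve in $\mathcal S$ falls under Case I. In the setting of Theorem 3.2 it falls under Case II. Indeed, if $z_k\equiv-z_l$ for two GELU nodes, then $|z_k|$ takes values in the finite set $F\cup\{0\}$, so $z_k$ is constant.

By Lemma 1(a), $\mathcal S$ is a countable union of connected analytic manifolds. By Lemma 6, the map $(\mathbf w,\mathbf z,\boldsymbol\delta)\mapsto(\mathbf w,\mathbf z)$ has zero differential on each of them, so it is constant on each. The image of $\mathcal S$ is therefore countable. It is also definable, hence finite by Lemma 1(b).

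For a fixed format these images belong to one definable family, whose parameters are the constants in the formulas and the elements of $F$. Lemma 1(b) gives the bound $B$. ∎

### B. Convergence Analysis for CBP-P and ACBP-P

It suffices to treat (6), since (5) is a special case. Write $\mathbf p^m=\mathbf w^{mJ}$. Call $b\in\mathbb R$ *regular* if no stationary point has $E=b$. Regular values are dense by Sard's theorem. Inequality (22) below is the almost monotonicity estimate of [1].

**Lemma 7.** *For each regular $b$ there are $C,\bar\eta>0$ with the following property. If $E(\mathbf p^m)\le b$ and $\eta_m\le\bar\eta$, then*

$$\|\mathbf w^{mJ+j}-\mathbf p^m\|\le C\eta_m\qquad(0\le j\le J), \tag{21}$$

$$E(\mathbf p^{m+1})\le E(\mathbf p^m)-\eta_m\|E_{\mathbf w}(\mathbf p^m)\|^2+C\eta_m^2, \tag{22}$$

*and $E(\mathbf p^{m+1})\le b$.*

*Proof.* The set $K=\{E\le b\}$ is compact, because $E\ge\lambda\|\mathbf w\|^2$. The first two derivatives of the $E_j$ are bounded within distance $1$ of $K$. For small $\eta_m$ the whole cycle stays in this neighborhood, which gives (21).

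Each sample is used exactly once, so $\mathbf p^{m+1}=\mathbf p^m-\eta_mE_{\mathbf w}(\mathbf p^m)+O(\eta_m^2)$, uniformly in the order. Taylor's formula gives (22).

Since $b$ is regular, there is $\varepsilon>0$ such that $\|E_{\mathbf w}\|^2\ge\varepsilon$ on $\{b-\varepsilon\le E\le b\}$. Require also $\bar\eta\le\min(1,\varepsilon/C)$. If $E(\mathbf p^m)\ge b-\varepsilon$, then (22) shows that the error does not increase. Otherwise it increases by at most $\varepsilon$. In both cases $E(\mathbf p^{m+1})\le b$. ∎

**Proof of (7).** Suppose that $\|\mathbf w^m\|$ does not tend to infinity, so that some subsequence is bounded. Since $\eta_m\to0$, the endpoints of the cycles containing these iterates are also bounded. Hence $E_\infty=\liminf_mE(\mathbf p^m)$ is finite.

For every regular $b>E_\infty$, Lemma 7 shows that $E(\mathbf p^m)\le b$ for all large $m$. Thus $E(\mathbf p^m)\to E_\infty$, and (21) gives (7).

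Given $R$, choose a regular $b$ above the maximum of $E$ on the ball $\|\mathbf w\|\le R$, and take $\bar\eta$ from Lemma 7. If $\|\mathbf w^0\|\le R$ and all $\eta_m\le\bar\eta$, then $E(\mathbf p^m)\le b$ for every $m$. This excludes $\|\mathbf w^m\|\to\infty$. ∎

**Proof of (8).** Suppose that $\{\mathbf p^m\}$ has a nonstationary limit point $\mathbf p$. Choose $\rho,\varepsilon>0$ such that $\|E_{\mathbf w}\|^2\ge2\varepsilon$ on the ball of radius $2\rho$ about $\mathbf p$. For large $m$ with $\mathbf p^m$ in this ball, (21) and (22) give

$$E(\mathbf p^m)-E(\mathbf p^{m+1})\ge\varepsilon\eta_m\ge\frac{\varepsilon}{C}\|\mathbf p^{m+1}-\mathbf p^m\|.$$

Since $\sum_m\eta_m=\infty$, the sequence cannot remain in the ball. It therefore passes infinitely often from within distance $\rho$ of $\mathbf p$ to the outside of the ball. Each late passage lowers the error by at least $\varepsilon\rho/C$, which contradicts the convergence of $E(\mathbf p^m)$.

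So every limit point of $\{\mathbf p^m\}$ is stationary. Together with (7) and (21), this proves (8). ∎

**Proof of (9).** The sequence $\{\mathbf w^m\}$ is bounded and its increments tend to zero. Its set of limit points is therefore connected, and by (8) it lies in $\Omega_0$. Under the hypotheses of Theorem 3.1, $\Omega_0$ is finite, so there is exactly one limit point.

In the GELU case, the proviso gives a limit point near which $\operatorname{Opp}(\mathbf z)$ is empty. By Theorem 3.2 this point is isolated in $\Omega_0$. By connectedness it is the only limit point. ∎

## References

[1] J. Wang, W. Wu and J.M. Zurada, "Computational properties and convergence analysis of BPNN for cyclic and almost cyclic learning with penalty", *Neural Networks*, vol. 33, pp. 127–135, 2012.

[2] T. Heskes and W. Wiegerinck, "A theoretical comparison of batch-mode, on-line, cyclic, and almost-cyclic learning", *IEEE Transactions on Neural Networks*, vol. 7, pp. 919–925, 1996.

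[3] G.E. Hinton, "Connectionist learning procedures", *Artificial Intelligence*, vol. 40, pp. 185–234, 1989.

[4] W. Wu et al., "Convergence of batch BP algorithm with penalty for FNN training", *Neural Information Processing*, LNCS vol. 4232, pp. 562–569, 2006.

[5] H. Shao and G. Zheng, "Boundedness and convergence of online gradient method with penalty and momentum", *Neurocomputing*, vol. 74, pp. 765–770, 2011.

[6] Y. Cooper, "The loss landscape of overparameterized neural networks", arXiv:1804.10200, 2018.

[7] N. Bottman, Y. Cooper and A. Lerario, "How regularization affects the geometry of loss functions", arXiv:2307.15744, 2023.

[8] D. Mehta, T. Chen, T. Tang and J.D. Hauenstein, "The loss surface of deep linear networks viewed through the algebraic geometry lens", arXiv:1810.07716, 2018.

[9] X. Li, A. Milzarek and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality", arXiv:2110.04926, 2021.

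[10] J. Qiu, B. Ma, X. Li and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods", arXiv:2406.02273, 2024.

[11] "The role of weight decay in training data reconstruction from feature-learning networks", arXiv:2612.09583, 2026.

[12] J. Ax, "On Schanuel's conjectures", *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.

[13] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities", arXiv:2608.30334, 2026.

[14] C. Améndola and J.I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite", arXiv:2608.28558, 2026.

[15] D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo, "A differential approach to Ax–Schanuel, I", arXiv:2102.03384, 2021.

[16] Y. LeCun, "A theoretical framework for back-propagation", *Proceedings of the 1988 Connectionist Models Summer School*, pp. 21–28, 1988.

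[17] M. Benaïm, "Dynamics of stochastic approximation algorithms", *Séminaire de Probabilités XXXIII*, pp. 1–68, 1999.

[18] E. Bierstone and P.D. Milman, "Semianalytic and subanalytic sets", *Publications Mathématiques de l'IHÉS*, vol. 67, pp. 5–42, 1988.

[19] A.J. Wilkie, "A theorem of the complement and some new o-minimal structures", *Selecta Mathematica*, vol. 5, pp. 397–421, 1999.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] M. Rosenlicht, "On Liouville's theory of elementary functions", *Pacific Journal of Mathematics*, vol. 65, pp. 485–492, 1976.
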